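\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\trans}{^{\mathsf T}}

\title{Uniform Semiparametric Inference for Causal Mediation in Linear Models with Arbitrary Error Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear mediation model, non-Gaussian errors allow natural effects to be estimated more precisely than by ordinary least squares (OLS). Kim (2026) proved this for fixed smooth error densities, under high-level conditions on the fitted scores and their roots.
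We remove these conditions and make the conclusion uniform in the error laws, which need not have densities. Our estimator attains the Fisher information of the errors smoothed at any scale that vanishes more slowly than $n^{-1/4}$. It is efficient whenever the errors have finite information, and to first order it is never less precise than OLS.
For indirect effects we also construct intervals that are valid at every sample size. With unimodal errors, their length is at most that required by an analyst who knows the error laws and has $n^{5/6}$ observations, up to constants and a logarithmic factor in that sample size.
Lower bounds show that neither exponent, $1/4$ or $5/6$, can be improved. The same arguments determine the exponent of adaptation for symmetric unimodal location estimation.
\end{abstract}

\noindent\textbf{Keywords:} adaptive estimation; causal mediation; Hellinger modulus; natural effects; smoothed Fisher information

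\section{Introduction}

Natural direct and indirect effects split the effect of a treatment into a part that passes through a mediator and a part that does not (Robins and Greenland, 1992; Pearl, 2001; Imai et al., 2010). With linear regressions for the mediator and the outcome, they are usually estimated by ordinary least squares (OLS). If the errors are independent of the regressors, their shape carries further information. This article asks how much of it can be recovered when the errors are not known to be smooth.

Tchetgen Tchetgen and Shpitser (2012) derived efficiency bounds for natural effects with unrestricted regressions. For linear models with independent errors, Kim (2026, Propositions~1 and~2) used the scores of Kim (2023) to obtain the efficient influence function and an explicit variance gain over OLS. Those results concern fixed, positive, continuously differentiable densities with finite fourth moments and finite Fisher information. They also take as hypotheses the consistency of the selected root, the negligibility of score estimation and the convergence of the derivative and covariance estimates (Conditions R2--R5 there). The point where both paths vanish is excluded. Bei and Navjeevan (2026) give asymptotically valid intervals near that point, starting from uniformly asymptotically normal coefficient estimators.

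A second literature studies adaptation to an unknown error law. For a fixed law with finite information, adaptation is asymptotically free (Stone, 1975; Bickel, 1982; Schick, 1987). Uniform results are more recent. For symmetric location, Gupta et al.\ (2023) attain the information of the Gaussian-smoothed law, with sub-Gaussian tails, at smoothing scales down to order $n^{-1/13}$. Kao et al.\ (2024) adapt to rates faster than $n^{-1/2}$. Compton and Valiant (2025) match the known-density benchmark, up to logarithms, for mixtures of symmetric log-concave densities, and Compton and Schramm (2026) treat regression with symmetric log-concave errors. Compton and Valiant also show that adaptation over all symmetric unimodal densities has a polynomial cost: $n$ observations can be worth as few as about $n^{9/10}$. We know of no earlier result that determines this cost.

We make three contributions. First, we extend Kim's efficiency and OLS comparison to arbitrary finite-variance errors, uniformly in their laws, at smoothing scales down to $n^{-1/4}$. The fixed-law case is classical in substance; what is new is the uniform statement at this scale. Second, we give finite-sample intervals for indirect effects under which, for every unimodal error density, $n$ observations are worth about $n^{5/6}$ or more. Third, we prove that both exponents are optimal.

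Section~\ref{sec:est} treats estimation, Section~\ref{sec:finite} the finite-sample intervals and Section~\ref{sec:limits} the lower bounds. Longer proofs appear in the Supplementary Material, in the same order.

\section{Semiparametric estimation and uniform inference}
\label{sec:est}

\subsection{Model and information benchmarks}

We observe $n$ independent copies of $(X,T,M,Y)$, with $T\in\{0,1\}$ and
\begin{align*}
M&=\alpha_2+\beta_2T+\xi_2\trans X+\epsilon_M,\\
Y&=\alpha_3+\beta_3T+\gamma M+\eta TM+\xi_3\trans X+\epsilon_Y.
\end{align*}
Put $W_M=(T,X\trans)\trans$ and $W_Y=(T,M,TM,X\trans)\trans$. For $k\in\{M,Y\}$, the error $\epsilon_k$ has mean zero and law $F_k$, and is independent of $W_k$. Write $b_k$ for the slope vector and, when they exist, $v_k=\Var(\epsilon_k)$ and $C_k=\Var(W_k)$. Let $\mu_0=\E(M-\beta_2T)$. Under consistency, positivity and sequential ignorability, the pure and total natural indirect and direct effects are (Imai et al., 2010; Kim, 2026)
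\[
\mathrm{PNIE}=\beta_2\gamma,\quad \mathrm{TNIE}=\beta_2(\gamma+\eta),\quad
\mathrm{PNDE}=\beta_3+\eta\mu_0,\quad \mathrm{TNDE}=\beta_3+\eta(\mu_0+\beta_2).
\]
The total effect is $\mathrm{PNDE}+\mathrm{TNIE}$.

Let $g=g(b_M,b_Y,\mu_0)$ be one of these five quadratic polynomials. Define $d_0=\partial g/\partial\mu_0$, $d_Y=\partial g/\partial b_Y$ and $d_M=\partial g/\partial b_M-d_0\E(T)e_T$, where $e_T$ selects the treatment coordinate. Set
\[
V(x_M,x_Y)=\sum_kx_k\,d_k\trans C_k^{-1}d_k+d_0^2\Var(M-\beta_2T).
\]
The asymptotic variance of OLS is $V_{\rm OLS}=V(v_M,v_Y)$. The efficiency bound of Kim (2026) is $V\{1/J(F_M),1/J(F_Y)\}$. Here $J(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $J(F)=\infty$ otherwise.

Let $K$ be the standard logistic density and $K_r=r^{-1}K(\cdot/r)$. For any law $F$, put $f_r=F*K_r$, $s_r=-f_r'/f_r$ and $J_r(F)=\int s_r^2f_r$. The Cram\'er--Rao inequality and $|K'|\le K$ give
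\begin{equation}
(v+\pi^2r^2/3)^{-1}\le J_r(F)\le r^{-2},\qquad |s_r|\le r^{-1}.
\label{eq:Jr}
\end{equation}
Throughout, $c$ and $C$ without subscripts denote positive constants.

\begin{assumption}[Sequences of models]
\label{ass:seq}
The law of $(T,X)$ is fixed, with finite nonsingular covariance. The coefficients converge, and $|d_M|+|d_Y|$ is bounded away from zero. The error laws may depend on $n$ in any way, provided that $\epsilon_M^2$ and $\epsilon_Y^2$ are uniformly integrable and $v_M,v_Y$ are bounded away from zero.
\end{assumption}

These are the usual conditions for asymptotic normality of OLS along a sequence. For fixed error laws they require only finite positive variances.

\subsection{Smoothed scores and feasible estimation}
\label{sec:algorithm}

Write either regression as $R=a+b\trans W+\epsilon$. Choose $r=r_n\to0$ with $\lambda=nr^4\to\infty$. Split the sample by index into parts of sizes $n_1$, $n_1$ and $n-2n_1$, where $n_1=\lceil n\lambda^{-1/2}\rceil$. Discard observations whose regressors have sample Mahalanobis distance greater than $\Lambda=\lambda^{1/32}$ from the sample mean.
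\begin{enumerate}
\item Fit OLS on the first part, and put $e_i=R_i-\widetilde a-\widetilde b\trans W_i$ for all $i$.
\item On the second part, compute $\widehat f(x)=\avg K_r(x-e_i)$ and $\psi=-\widehat f'/(\widehat f+\tau)$, with $\tau=(n_1r)^{-1}$.
\item On the third part, let $\overline W$ and $\widehat\Sigma$ be the mean and covariance of the regressors, and put $U_i=\widehat\Sigma^{-1/2}(W_i-\overline W)$. Draw independent standard logistic variables $Z_i$ and solve
\[
\Psi(t)=\avg\,U_i\,\psi(e_i+rZ_i-U_i\trans t)=0,\qquad |t|\le r^2\lambda^{-1/8}.
\]
Return $\widehat b=\widetilde b+\widehat\Sigma^{-1/2}\widehat t$ and $\widehat J=\avg\psi'(e_i+rZ_i)$.
\end{enumerate}
If a step is undefined or the root is not unique, use OLS. Sample splitting and the regularized kernel score follow Bickel (1982) and Schick (1987). Adding noise to target a smoothed information follows Gupta et al.\ (2023).

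Set $\widehat g=g(\widehat b_M,\widehat b_Y,\overline M-\widehat\beta_2\overline T)$. Let $\widehat V$ be $V(1/\widehat J_M,1/\widehat J_Y)$ evaluated with the fitted coefficients and sample moments.

\subsection{Uniform precision and local power relative to OLS}

\begin{proposition}[Efficiency and OLS comparison for arbitrary errors]
\label{prop:uniform}
Suppose Assumption~\ref{ass:seq} holds, $r\to0$ and $nr^4\to\infty$. Put $V_n=V\{1/J_r(F_M),1/J_r(F_Y)\}$. Then
\[
\sqrt{n/V_n}\,(\widehat g-g)\rightsquigarrow N(0,1),\qquad \widehat V/V_n\xrightarrow{p}1,
\]
and
\begin{equation}
V_{\rm OLS}-V_n=\sum_k\{v_k-J_r(F_k)^{-1}\}\,d_k\trans C_k^{-1}d_k\ge-Cr^2.
\label{eq:gap}
\end{equation}
If the model does not depend on $n$, then $\widehat g$ is asymptotically linear with influence function
\begin{equation}
\varphi=\sum_kd_k\trans C_k^{-1}(W_k-\E W_k)\frac{s_k(\epsilon_k)}{J(F_k)}+d_0(M-\beta_2T-\mu_0),
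\label{eq:if}
\end{equation}
where $s_k=-f_k'/f_k$ and the $k$th term is omitted if $J(F_k)=\infty$.
\end{proposition}

\begin{proof}
Assumption~\ref{ass:seq} makes $|W_k|^2$ uniformly integrable and keeps the eigenvalues of $C_k$ away from zero and infinity. For $C_Y$, the variance of a linear form given $(T,X)$ controls its coefficients on $M$ and $TM$, and $C_M$ then controls the others. Thus Lemma~\ref{lem:slope} applies to both regressions.

Let $\varphi_n$ be \eqref{eq:if} with $J_r(F_k)$ in place of $J(F_k)$ and the smoothed score $s_{k,r}(\epsilon_k+rZ_k)$ in place of $s_k(\epsilon_k)$. All estimation errors are $O_p(n^{-1/2})$ and $g$ is quadratic, so
\[
\widehat g-g=n^{-1}\sum_i\varphi_{n,i}+\sum_k|d_k|\,o_p[\{nJ_r(F_k)\}^{-1/2}]+O_p(n^{-1}).
\]
By \eqref{eq:Jr}, $V_n\ge cr^2$, and hence both remainders are $o_p(\sqrt{V_n/n})$. The three terms of $\varphi_n$ are uncorrelated, with total variance $V_n$. Each satisfies Lindeberg's condition after standardization, by uniform integrability, independence of errors and regressors, and $s_r^2/J_r=O(r^{-2})=o(n)$. This proves normality.

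The quantity $\sqrt{V_n}$ is a norm of $(d_M,d_Y,d_0)$. Its weights are bounded and are estimated with relative error $o_p(1)$. The gradient is estimated with error $O_p(n^{-1/2})=o_p(r)$, so $\widehat V/V_n\to1$. Inequality \eqref{eq:gap} follows from \eqref{eq:Jr}.

For fixed $F$, Fisher information is convex and weakly lower semicontinuous (Huber and Ronchetti, 2009, Chapter~4), so $J_r(F)\to J(F)$. If $J(F)=\infty$, the corresponding term of $\varphi_n$ tends to zero in $L^2$. Otherwise $s_r(\epsilon+rZ)=\E\{s(\epsilon)\mid\epsilon+rZ\}$, whose squared $L^2$ distance from $s(\epsilon)$ is $J-J_r\to0$. This gives \eqref{eq:if}.
\end{proof}

Formula \eqref{eq:if} is the efficient influence function of Kim (2026). It is attained here without Conditions R2--R5, fourth moments or a positive, continuously differentiable density.

The power comparison also becomes uniform. If $g=x/\sqrt n$ along a sequence satisfying Assumption~\ref{ass:seq}, the two Wald tests have noncentralities $|x|/\sqrt{V_n}$ and $|x|/\sqrt{V_{\rm OLS}}$. By \eqref{eq:gap}, the power of the proposed test is at least that of the OLS test minus $o(1)$.

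The logistic kernel is a convenience. Section~\ref{sec:S1} shows that $J_r$ is asymptotically at least the Gaussian-smoothed information at scale $r\log n$. The benchmark of Gupta et al.\ (2023) is therefore attained, in distribution, at scale $n^{-1/4}\log^2n$.

\section{Finite-sample inference for indirect effects}
\label{sec:finite}

\subsection{The known-density benchmark}

Features of the error law finer than $r$ can carry much more information than $J_r$ records. They matter for PNIE and TNIE, which depend only on slopes. To measure them, we use the Hellinger modulus (Donoho and Liu, 1991):
\[
h_f(\delta)=\int\{\sqrt{f(x)}-\sqrt{f(x-\delta)}\}^2dx,\qquad
\omega_f(t)=\sup\{\delta\ge0:h_f(\delta)\le t\}.
\]
A density is \emph{unimodal} if it is nondecreasing to the left of some point and nonincreasing to its right. It may be asymmetric, unbounded or discontinuous. Its level sets are nested intervals, so the layer-cake formula shows that $h_f$ is nondecreasing on $[0,\infty)$. Since $\sqrt{h_f}$ is subadditive, $h_f(|x|\delta)\le(1+|x|)^2h_f(\delta)$.

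Define
\[
\mathcal L(t)=|\gamma|\,\omega_{f_M}(t)+|\beta_2|\,\omega_{f_Y}(t)+\omega_{f_M}(t)\,\omega_{f_Y}(t).
\]
Suppose both densities are unimodal and known. Then any PNIE interval with coverage at least $7/8$ has length at least $\mathcal L(c/n)$ with probability at least $1/2$, where $c$ depends only on $\E M^2<\infty$. To see this, move $\gamma$ and then $\beta_2$ away from zero by $\omega_{f_Y}(c/n)$ and $\omega_{f_M}(c/n)$. PNIE changes by $\mathcal L(c/n)$. By the preceding inequality, the law of the sample moves by at most $1/4$ in total variation when $c$ is small. The interval therefore contains both values with probability at least $1/2$.

\subsection{Residual-exchange intervals}
\label{sec:sets}

Consider $R=a+b\trans W+\epsilon$ with $W\in\mathbb R^p$ and $n\ge6$. For $0<\alpha<1$, put
\[
N=\lfloor n/3\rfloor,\qquad \rho^2=4N^{-1}\log(16n^{8p+14}/\alpha).
\]
The first $N$ observations locate the regions where the error density may change quickly. The next $2N$ form $N$ disjoint pairs, which test a candidate slope on those regions.

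For $u\in\mathbb R^p$ and $\sigma=\pm1$, let $y_i=\sigma(R_i-u\trans W_i)$, and order the first $N$ of these values. For $m\in\{1,\dots,N\}$, put $\zeta=\rho\sqrt{N/m}$ and form the blocks
\[
B_j=(y_{(jm)},y_{(jm+m)}],\qquad 1\le j<\lfloor N/m\rfloor.
\]
Given $j_0\in\{0,\dots,N\}$, call $B_j$ \emph{flat} if it has two neighbors, $|j-j_0|>1$, and the longest of $B_{j-1},B_j,B_{j+1}$ is at most $e^{7\zeta}$ times the shortest. For $\delta>0$ and a bounded open interval $I$, define
\begin{equation}
A=I\setminus\{x:\ x\in B_j,\ x-\delta\in B_l\text{ for flat blocks with }|B_l|\le e^{30\zeta}|B_j|\}.
\label{eq:A}
\end{equation}
We also allow $m=0$, meaning $A=I$.

For a candidate slope $t$ and a pair $(i,i')$, let $D=\sigma(W_i-W_{i'})\trans(t-u)$ and
\[
E=\{D\ge\delta,\ y_i\in A\},\qquad E'=\{D\ge\delta,\ y_{i'}+D\in A\}.
\]
When $t=b$, exchanging the two errors exchanges these events. With $\widehat P$ denoting frequency among the pairs, set
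\[
\mathcal B=\bigl\{t:\ \widehat P(E)^{1/2}-\widehat P(E')^{1/2}\le2\rho\ \text{ for all }(u,\sigma,m,j_0,\delta,I)\bigr\}.
\]
Construct $\mathcal B_M$ and $\mathcal B_Y$ with $\alpha/2$ in place of $\alpha$. Let $\mathcal I$ be the convex hull of the values of PNIE on $\mathcal B_M\times\mathcal B_Y$.

The length bound uses one design condition. For independent copies $W_1,W_2$ of the regressors,
\begin{equation}
P\{x\trans(W_1-W_2)\ge\kappa|x|\}\ge\kappa\quad\text{for all }x.
\label{eq:design}
\end{equation}
By compactness of the unit sphere, this holds for some $\kappa\in(0,1]$ unless $W$ is concentrated on a hyperplane.

\begin{proposition}[Coverage and adaptive length]
\label{prop:finite}
For every $n\ge6$, all coefficients and all error laws, $P(\mathrm{PNIE}\in\mathcal I)\ge1-\alpha$. Suppose also that both errors have unimodal densities and both designs satisfy \eqref{eq:design}. Then, with probability at least $1-\alpha$, the interval contains PNIE and
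\[
|\mathcal I|\le\frac{2}{\kappa^2}\,\mathcal L\Bigl\{\frac C\kappa\Bigl(\frac pn\Bigr)^{5/6}\log^3\frac n\alpha\Bigr\},
\]
where $p=\dim W_Y$ and $C$ is an absolute constant. The same holds for TNIE, with $\gamma+\eta$ in place of $\gamma$ and an additional factor $\sqrt2$.
\end{proposition}

Section~\ref{sec:S2} gives the proof. The result includes the point $\beta_2=\gamma=0$, needs no variance and allows $p$ to grow with $n$. For example, a unimodal density with a jump has $h_f(\delta)\ge c\delta$ for small $\delta$. In a fixed model with two such densities, the length is $O(n^{-5/6}\log^3n)$, however irregular they are elsewhere.

For smooth densities, Proposition~\ref{prop:uniform} is the sharper statement. One estimator can enjoy both error bounds: move $\widehat g$ to the nearest point of the closure of $\mathcal I$, with $\alpha=1/n$. Whenever $\mathcal I$ covers the effect, the resulting error is at most $\min\{|\widehat g-g|,|\mathcal I|\}$.

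\section{Limits of adaptation}
\label{sec:limits}

\begin{proposition}[Optimality of both exponents]
\label{prop:lower}
Fix a law of $(T,X)$ as in Assumption~\ref{ass:seq}. Let $\widetilde g$ be any estimator of PNIE, possibly randomized.
\begin{enumerate}
\item[(a)] If $nr^4\to0$, there is a sequence satisfying Assumption~\ref{ass:seq} along which $V_n\to0$, yet $P(\sqrt n\,|\widetilde g-g|\ge1/4)\ge1/4$ for all large $n$. The same holds with Gaussian smoothing.
\item[(b)] For all large $n$, there is a model with $\gamma=1$, $0\le\beta_2\le n^{-1/2}$, standard Gaussian $\epsilon_Y$ and unimodal $f_M$ such that
\[
P(|\widetilde g-g|\ge cn^{-1/2})\ge\tfrac14,\qquad
\omega_{f_M}(tn^{-5/6})\le Ctn^{-1/2}\quad(0<t\le1).
\]
\end{enumerate}
\end{proposition}

In (b), $\mathcal L(t_n)=o(n^{-1/2})$ whenever $t_n=o(n^{-5/6})$. Hence no procedure has error $O\{\mathcal L(t_n)\}$ uniformly over unimodal errors for such $t_n$. Section~\ref{sec:S3} proves the proposition and the following consequence, which replaces the exponent $9/10$ of Compton and Valiant (2025) by the exact one.

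\begin{corollary}[Symmetric location]
\label{cor:location}
For $n$ observations from $f(\cdot-\theta)$, with $f$ unknown, symmetric and unimodal, there is an estimator of $\theta$ with error at most $4\omega_f(Cn^{-5/6}\log^3n)$ with probability at least $1-1/n$. If $t_n=o(n^{-5/6})$, no estimator has error $O_p\{\omega_f(t_n)\}$ uniformly in $f$ and $\theta$.
\end{corollary}

\section{Discussion}

The advantage of error-shape information over OLS does not depend on smoothness, and it holds uniformly in the error laws. Full equivalence with an analyst who knows those laws is not uniform. For unimodal errors, the worst-case loss takes the sample size from $n$ to $n^{5/6}$.

These results concern the procedures defined here, and we do not verify Conditions R2--R5 for the leave-one-out algorithm of Kim (2026). Independence of errors and regressors remains essential. The intervals of Section~\ref{sec:finite} have conservative constants, and we provide neither a fast algorithm nor a numerical study. The logarithmic gap between Propositions~\ref{prop:finite} and~\ref{prop:lower}, the boundary case $r\asymp n^{-1/4}$ and the length of $\mathcal I$ under multimodal errors remain open.

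\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Uniform expansion of the slope estimator}
\label{sec:S1}

\begin{lemma}
\label{lem:slope}
Consider a sequence of regressions of fixed dimension with bounded error variance and uniformly integrable $|W|^2$. Suppose the eigenvalues of $\Sigma=\Var(W)$ are bounded away from zero. With $z_i=\epsilon_i+rZ_i$, the estimator of Section~\ref{sec:algorithm} satisfies
\[
\widehat b-b=\frac1{nJ_r}\sum_{i=1}^n\Sigma^{-1}(W_i-\E W)s_r(z_i)+o_p\{(nJ_r)^{-1/2}\},\qquad \widehat J/J_r\xrightarrow p1.
\]
\end{lemma}

\begin{proof}
By uniform integrability, each part retains a fraction $1-o_p(1)$ of its observations, with consistent mean and covariance. The OLS error is therefore $O_p(n_1^{-1/2})=O_p(r^2\lambda^{-1/4})$. Over retained observations, $D_i=e_i-\epsilon_i$ satisfies
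\[
D_*=\max_i|D_i|=O_p(r^2\lambda^{-7/32}).
\]
Condition on the design and the first part, and restrict to the event $D_*\le r$.

\emph{Score estimation.} The logistic density satisfies $|K^{(j)}|\le CK$ for $j\le4$ and $K(x+y)\le e^{|y|}K(x)$. Hence $|\psi^{(j)}|\le Cr^{-j-1}$ for $j\le3$. Bounding variance and squared bias gives, for $j=0,1$,
\[
\E\{\widehat f^{(j)}(x)-f_r^{(j)}(x)\}^2\le Cr^{-2j}\{\tau f_r(x)+D_*^2r^{-2}f_r(x)^2\}.
\]
Direct algebra gives
\[
(\psi-s_r)(f_r+\tau)=-(\widehat f'-f_r')-\psi(\widehat f-f_r)-\tau s_r.
\]
Combining the last two displays,
\[
\E\int(\psi-s_r)^2f_r\le CD_*^2r^{-4}+Cr^{-2}\int\min(f_r,\tau).
\]
Split the last integral at $|x|=\tau^{-1/3}$. By Chebyshev's inequality it is at most $C\tau^{2/3}$. Since $r^{-2}\tau^{2/3}=(n_1r^4)^{-2/3}\to0$,
\begin{equation}
\|\psi-s_r\|_{L^2(f_r)}=o_p(1).
\label{eq:score}
\end{equation}
Now condition on the second part as well. By \eqref{eq:Jr}, $J_r$ is bounded below. Integration by parts gives
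\[
\E\psi'(z)=\E\psi(z)s_r(z)=J_r\{1+o_p(1)\},\qquad
|\E\psi''(z)|=|\E\psi'(z)s_r(z)|\le Cr^{-2}\sqrt{J_r}.
\]

\emph{The estimating function.} In the third part, $D_i=\overline D+U_i\trans t_0$, where $t_0=\widehat\Sigma^{1/2}(b-\widetilde b)$. Both $\overline D$ and $t_0$ are $o_p(r^2\lambda^{-1/8})$. Also $\avg U_i=0$, $\avg U_iU_i\trans$ is the identity, and $|U_i|\le C\Lambda$ with probability tending to one. Because $|\psi(z+\overline D)-\psi(z)|\le CD_*r^{-2}$, a conditional variance calculation and \eqref{eq:score} give
\begin{equation}
\Psi(t_0)=\avg U_i\psi(z_i+\overline D)=\avg U_is_r(z_i)+o_p(n^{-1/2}).
\label{eq:Psi}
\end{equation}
For $t$ in the search ball, put $x_i=\overline D+U_i\trans(t_0-t)$. Then
\[
-\dot\Psi(t)=\avg U_iU_i\trans\{\psi'(z_i)+x_i\psi''(z_i)+O(x_i^2r^{-4})\}.
\]
The first term has conditional mean $\E\psi'(z)$ times the identity, and standard deviation $O(\Lambda r^{-2}n^{-1/2})=o(1)$. The second is a linear combination of finitely many averages that do not involve $t$. The coefficients are $O(r^2\lambda^{-1/8})$, and each average has mean $O(\Lambda r^{-2}\sqrt{J_r})$ and standard deviation $O(\Lambda^2r^{-3}n^{-1/2})$. So the second term is $o_p(J_r)$. The third is $O(\Lambda^2\lambda^{-1/4})=o(1)$. Thus $-\dot\Psi(t)/J_r$ tends to the identity uniformly on the ball. The same argument without $U_iU_i\trans$, at $t=0$, gives $\widehat J/J_r\to1$.

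With probability tending to one, $t\mapsto t+\Psi(t)/J_r$ is therefore a contraction. It maps the ball into itself, because $|t_0|+|\Psi(t_0)|/J_r=o_p(r^2\lambda^{-1/8})$. The root is unique, and
\[
\widehat t-t_0=\Psi(t_0)/J_r+o_p\{(nJ_r)^{-1/2}\}.
\]
Finally, $\widehat b-b=\widehat\Sigma^{-1/2}(\widehat t-t_0)$. Set $U_i=0$ outside the retained third part. Then $n^{-1}\sum_i|U_i-\Sigma^{-1/2}(W_i-\E W)|^2=o_p(1)$. The $s_r(z_i)$ are centered and independent of the design, so \eqref{eq:Psi} yields the expansion.
\end{proof}

\paragraph{Comparison with Gaussian smoothing.}
Let $w=r\log n$, and let $\phi_w$ be the $N(0,w^2)$ density. The characteristic function of $K_r$ is $\pi rt/\sinh(\pi rt)$. Hence $\phi_w=K_r*\nu$, where
\[
\nu(x)=\frac{\phi_w(x)}{2\pi r}\int_{-\pi r}^{\pi r}e^{y^2/(2w^2)}\cos(xy/w^2)\,dy.
\]
This function is nonnegative for $|x|\le w\log n/2$. Its negative part $\nu_-$ therefore has mass $\varepsilon$ smaller than every power of $1/n$.

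Put $q=f_r*\nu_+=F*\phi_w+f_r*\nu_-$. By convexity, $\int q'^2/q\le(1+\varepsilon)J_r$. Let $s$ be the score of $F*\phi_w$, whose fourth moment is at most $3w^{-4}$, and let $\bar s$ be $s$ clipped at $\pm n$. Then
\[
\int q'^2/q\ge\int(-2\bar sq'-\bar s^2q)\ge J(F*\phi_w)-3w^{-4}n^{-2}-\varepsilon(2n/r+n^2).
\]
Thus $J_r(F)\ge J(F*\phi_w)-o(1)$, uniformly in $F$.

\section{Coverage and length of the residual-exchange intervals}
\label{sec:S2}

\paragraph{Uniform deviations.}
We use the Vapnik--Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem~5.1). Suppose a class of events picks out at most $S$ subsets from any $2N$ points, and $\widehat P$ is the empirical law of $N$ independent draws from $P$. Then each of $\sup(P-\widehat P)/\sqrt P$ and $\sup(\widehat P-P)/\sqrt{\widehat P}$ exceeds $\rho$ with probability at most $4Se^{-N\rho^2/4}$. If $S\le n^{8p+14}$, it follows that
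\begin{equation}
\sup|\sqrt{\widehat P}-\sqrt P|\le\rho\quad\text{with probability at least }1-\alpha/2.
\label{eq:vc}
\end{equation}

Condition on the first $N$ observations and consider all events $E,E'$, with $t$ varying too. There are at most $4(N+1)^2\le n^2$ choices of event type, $\sigma$, $m$ and $j_0$. Given these, membership of any $2N$ pairs is determined by the signs of affine functions of $t$, $u$, $\delta$ and the endpoints of $I$. At most $N^2$ functions order the first $N$ residuals, $2N^4$ compare block lengths and $2N(2N+3)$ locate the pairs.

The total is at most $13N^4$, and $l$ affine functions on $\mathbb R^d$ have at most $(2l+1)^d$ sign patterns. Hence $S\le n^2n^{4(2p+3)}=n^{8p+14}$. Let $\Omega_1$ be the event in \eqref{eq:vc} for this class. Let $\Omega_2$ be the corresponding event for the first $N$ errors and the class of all intervals. Then $P(\Omega_1\cap\Omega_2)\ge1-\alpha$.

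\paragraph{Detecting a shift.}
A unimodal density crosses its translate only once. On one side of the crossing, enlarging a test set cannot reduce the difference in probabilities. It therefore suffices to learn a small superset of a good test set. The dyadic choice of that good set is the reverse data-processing idea of Pensia et al.\ (2024), which Compton and Valiant (2025) also use. Bounding a monotone density by neighboring block averages is familiar from Hengartner and Stark (1995).

\begin{lemma}
\label{lem:set}
Let the error have a unimodal density $f$, and suppose $h_f(\delta)\ge Q\rho^{5/3}\log^2n$ with $Q\ge8$. On $\Omega_2$ there are $\sigma,m,j_0,I$ with the following property. The set $A$ built with $u=b$ and the law $F$ of $\sigma(a+\epsilon)$ satisfy $F(A-x)\le F(A-\delta)$ for all $x\ge\delta$, and
\[
\sqrt{F(A)}-\sqrt{F(A-\delta)}\ge c\sqrt Q\,\rho,
\]
where $c$ is an absolute constant.
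\end{lemma}

\begin{proof}
Write $h=h_f(\delta)$ and $L=\log n$. Since $h\le2$, we have $\rho\le1$, and then $h\ge Q\rho^2\ge8/n$. Reflection exchanges the contributions of the positive and negative parts of $\sqrt{f(x)}-\sqrt{f(x-\delta)}$ to $h$. Choose $\sigma$ so that the positive part contributes at least $h/2$. From now on $f$ denotes the density of $F$, with the origin placed at a mode.

The function $f(x)-f(x-\delta)$ is nonnegative for $x<0$, nonincreasing on $(0,\delta)$ and nonpositive for $x>\delta$. It is therefore nonnegative before, and nonpositive after, some $x_0\in[0,\delta]$. For $x<x_0$ we have $f\ge f(x-\delta)$ on $[x-\delta,x]$, so $f(x-\delta)\le1/\delta$.

Let $I$ be the interior of the interval $\{x<x_0:f(x)\ge1/(n\delta)\}$. For $A\subset I$, the set $A-\delta$ lies to the left of the mode. This gives $F(A-x)\le F(A-\delta)$ for $x\ge\delta$.

The rest of $(-\infty,x_0)$ consists of a half-line and a subset of $[0,\delta]$. On each, $f(x)-f(x-\delta)$ integrates to at most $1/n$. With $\vartheta(x)=\log\{f(x)/f(x-\delta)\}\in[0,\infty]$, it follows that
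\[
\int_I\min(1,\vartheta)^2f\ge h/2-2/n\ge h/4.
\]
Values $\vartheta<1/n$ contribute at most $h/8$. Splitting the others dyadically gives $q\in(0,1]$ such that $H=\{x\in I:\vartheta(x)\ge q\}$ satisfies $q^2F(H)\ge ch/L$. For any $A$ with $H\subset A\subset I$, put $\Gamma=F(A)-F(A-\delta)=\int_A(1-e^{-\vartheta})f$. Then
\begin{equation}
\Gamma\ge\frac{qF(H)}2\ge\frac{ch}{qL},\qquad
\{\sqrt{F(A)}-\sqrt{F(A-\delta)}\}^2\ge\frac{\Gamma^2}{4F(A)}.
\label{eq:Gamma}
\end{equation}
If $q\le200\rho^{2/3}$, take $A=I$. Then $\Gamma\ge cQ\rho$, which proves the claim.

Suppose instead that $q>200\rho^{2/3}$. As $m$ varies, $\zeta$ runs from $\rho$ to $\rho\sqrt N\ge1$ in ratios of at most $\sqrt2$. We can therefore choose $m$ with $q/200\le\zeta\le q/100$. Let $j_0$ index the block containing the mode, or put $j_0=0$ if there is none. Define $A$ by \eqref{eq:A}.

On $\Omega_2$, every block has mass within a factor $e^{3\zeta}$ of $m/N$, and each outer half-line has mass at most $2m/N$. On a flat block, $f$ lies between its averages over the two neighbors. Hence
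\[
\bigl|\log f(x)-\log\{m/(N|B_j|)\}\bigr|\le10\zeta\qquad(x\in B_j,\ B_j\text{ flat}).
\]
If $x\in B_j$ and $x-\delta\in B_l$ with both blocks flat, then $|\vartheta(x)-\log(|B_l|/|B_j|)|\le20\zeta$. Points removed in \eqref{eq:A} thus have $\vartheta\le50\zeta<q$. So $H\subset A$ and \eqref{eq:Gamma} applies.

It remains to bound $F(A)$. The part of $A$ where $\vartheta>10\zeta$ has mass at most $\Gamma/(5\zeta)$. At any other $x\in A$, at least one of $x$ and $x-\delta$ lies outside the flat blocks. Moreover, $f(x)\le ef(x-\delta)$, and both values lie in $[1/(en\delta),e/\delta]$. This second part therefore has mass at most $(1+e)F(\mathcal N)$, where
\[
\mathcal N=\{x\text{ outside the flat blocks}:\ 1/(en\delta)\le f(x)\le e/\delta\}.
\]

Clip $\log f$ to $[-\log(n\delta)-2,\,2-\log\delta]$. The clipped function is unimodal, with total variation at most $2(L+4)$. Consider a block that meets $\mathcal N$, has two neighbors and has $|j-j_0|>1$. It is not flat, so the logarithms of the averages of $f$ over it and its neighbors range over more than $\zeta$. The clipped function then oscillates by at least $\zeta$ on these three blocks: either no clipping occurs there, or the oscillation is at least one.

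Each block belongs to at most three such triples, so there are at most $6(L+4)/\zeta$ of them. Adding the at most five other blocks and the two half-lines gives
\[
F(\mathcal N)\le\frac{CL}\zeta\cdot\frac mN=\frac{CL\rho^2}{\zeta^3}.
\]
Thus $F(A)\le C\Gamma/q+CL\rho^2/q^3$. By \eqref{eq:Gamma},
\[
\frac{\Gamma^2}{F(A)}\ge c\min\Bigl(q\Gamma,\frac{q^3\Gamma^2}{L\rho^2}\Bigr)
\ge c\min\Bigl(\frac hL,\frac{qh^2}{L^3\rho^2}\Bigr)\ge cQ\rho^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
At $t=b$,
\[
y_i=\sigma\{a+\epsilon_i+(b-u)\trans W_i\},\qquad y_{i'}+D=\sigma\{a+\epsilon_{i'}+(b-u)\trans W_i\}.
\]
Hence $P(E)=P(E')$ for every choice of parameters, and $b\in\mathcal B$ on $\Omega_1$. This proves coverage.

For any other $t$, put $\delta=\kappa|t-b|$ and suppose $h_f(\delta)\ge Q\rho^{5/3}\log^2n$. On $\Omega_2$, take $u=b$ and the set from Lemma~\ref{lem:set}. The variables $y_i,y_{i'}$ are then independent of $D$, so
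\[
P(E)=P(D\ge\delta)F(A),\qquad P(E')\le P(D\ge\delta)F(A-\delta).
\]
By \eqref{eq:design}, $\sqrt{P(E)}-\sqrt{P(E')}\ge c\sqrt{\kappa Q}\,\rho$. This exceeds $4\rho$ for $Q=C/\kappa$, and then $t\notin\mathcal B$ on $\Omega_1$. Since $\rho^2\le Cp\log(n/\alpha)/n$, on $\Omega_1\cap\Omega_2$ we have
\begin{equation}
\sup_{t\in\mathcal B}|t-b|\le\kappa^{-1}\omega_f\{C\kappa^{-1}(p/n)^{5/6}\log^3(n/\alpha)\}.
\label{eq:radius}
\end{equation}
Apply this to both regressions at level $\alpha/2$. The length bound follows from
\[
|(\beta_2+x)(\gamma+y)-\beta_2\gamma|\le|\gamma x|+|\beta_2y|+|xy|.
\]
For TNIE, the error in $\gamma+\eta$ is at most $\sqrt2$ times the error in $b_Y$.
\end{proof}

\section{Lower-bound constructions}
\label{sec:S3}

Take $\xi_2=0$ and $Y=M+\epsilon_Y$, with standard Gaussian $\epsilon_Y$. Then PNIE equals $\beta_2$, the shift between the two treatment groups, and $(X,Y)$ carries no further information about it. The intercept $\alpha_2$ absorbs the mean of each law below.

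We draw the mediator error law at random and compare $\beta_2=0$ with $\beta_2=\delta$. If the two mixtures are within $0.4$ in total variation, every estimator errs by at least $\delta/2$ with probability at least $0.3$ under one of them.

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
Put $Q=\min\{(nr^4)^{-1/4},\log n\}\to\infty$ and
\[
k=\lceil\sqrt n\rceil,\qquad \mu=\frac1{Q\sqrt n},\qquad w=\frac{n^{-1/4}}Q\ge r.
\]
Draw independent Gaussian centers $x_1,\dots,x_k$ with mean zero and variance $\sqrt n$, and let
\[
F=(1-\mu)N(0,1)+\frac\mu k\sum_jN(x_j,w^2).
\]
Call $x_j$ isolated if $|x_j|>n^{1/8}$ and no other center lies within $\sqrt Qw$ of it. Each center fails to be isolated with probability $O(n^{-1/8}+Q^{-1/2})$. With probability tending to one, at least half the centers are isolated and $k^{-1}\sum_jx_j^2\le2\sqrt n$. On this event the narrow components contribute $O(1/Q)$ to the second moment, so Assumption~\ref{ass:seq} holds.

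On the same event, the set $\mathcal T=\{|x|>n^{1/8}/2\}$ has $f_r$-mass at most $2\mu$ for large $n$. The windows of length $\sqrt Qw$ around the isolated centers are disjoint subsets of $\mathcal T$. On each, the maximum of $f_r$ is at least $c\mu/(kw)$. The minima over the windows sum to at most $2\mu/(\sqrt Qw)$. Therefore
\[
c\mu/w\le\int_{\mathcal T}|f_r'|\le(2\mu J_r)^{1/2},
\]
and $J_r\ge c\mu/w^2=cQ\to\infty$. The argument is the same for Gaussian smoothing.

Now reveal $T$ and the mixture component of every observation. After integrating out the centers, the mediator vector is Gaussian, with mean $\beta_2\mathbf T$ and a covariance $\Sigma_*$ that does not depend on $\beta_2$. Observations that share a narrow component contribute at most $w^{-2}$ each to $\mathbf T\trans\Sigma_*^{-1}\mathbf T$. All others contribute at most one each. The expected number of the first kind is at most $n^2\mu^2/k\le nw^2$.

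The Kullback--Leibler divergence between the two mixtures is thus at most $n\delta^2$. For $\delta=n^{-1/2}/2$, Pinsker's inequality bounds total variation by $0.36$. Some centers in the event above, and some $\beta_2\in\{0,\delta\}$, then give the stated error probability. Since $\beta_2\to0$ and $J_r(F_M)\to\infty$, we have $V_n\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Like Compton and Valiant (2025), we use random step densities. We bound the distance between the two shifted mixtures directly, which allows steps large enough for their presence to be detectable.

Let $k=\lceil n^{1/3}\rceil$ and divide $[0,1]$ into $k$ equal cells. Draw $\tau_j$ independently and uniformly from the middle third of cell $j$. Let $f$ be proportional to
\[
q(x)=\Bigl\{1+k^{-1}\sum_{j=1}^k1(x>\tau_j)\Bigr\}\min(1,e^{2-|x|}).
\]
This function is unimodal, with $1\le\int q\le12$. For $\delta\le1/(3k)$, each step contributes at least $c\delta/k^2$ to $h_f(\delta)$, so $h_f(\delta)\ge c\delta/k$. Since $h_f$ is nondecreasing, the stated bound on $\omega_f$ follows.

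Replace the two treatment groups by independent Poisson processes with intensities $2nq$ and $2nq(\cdot-\beta_2)$. With probability $1-o(1)$ each has at least $n$ points, and the original sample can then be simulated from them. For shifts of at most $1/(3k)$, every step stays in its cell. The restrictions to the cells and to the complement of $[0,1]$ are therefore independent under both mixtures. The complement does not involve the steps, and it contributes at most $Cn\delta^2$ to the squared Hellinger distance.

Fix a cell. Let $p_s$ be the density of one Poisson process on that cell when the step is at $s$, and let $\nu_s$ be its intensity. For any reference position $o$,
\[
G_o(s,s'):=\int\frac{p_sp_{s'}}{p_o}=\exp\int\frac{(\nu_s-\nu_o)(\nu_{s'}-\nu_o)}{\nu_o}.
\]
The last integral vanishes unless $s$ and $s'$ are on the same side of $o$. For $s\le s'$ this gives
\begin{equation}
G_o(s,s')=e^{a_+(s-o)_+}+e^{a_-(o-s')_+}-1,\qquad 0<a_\pm\le2n/k^2.
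\label{eq:kernel}
\end{equation}
Because $n\le k^3$, the kernel is at most $e^2$ and is $Cn/k^2$-Lipschitz in each argument.

Let $\pi_{x,y}=\E_\tau(p_{\tau+x}\otimes p_{\tau+y})$ for $|x|,|y|\le1/(3k)$. Jensen's inequality gives $1/\pi_{x,y}\le\E_o\{1/(p_{o+x}\otimes p_{o+y})\}$, where $o$ is distributed as $\tau$. With $o,\tau,\tau'$ independent,
\[
\int\frac{(\pi_{x,y'}-\pi_{x,y})^2}{\pi_{x,y}}\le\E\{G_{o+x}(\tau+x,\tau'+x)\,\Delta\},
\]
where $\Delta$ is the mixed second difference of $G_{o+y}$ on $\{\tau+y,\tau+y'\}\times\{\tau'+y,\tau'+y'\}$.

Formula \eqref{eq:kernel} is a function of $s$ plus a function of $s'$. Hence $\Delta=0$ when $|\tau-\tau'|\ge|y-y'|$. The complementary event has probability at most $6k|y-y'|$, and on it $|\Delta|\le Cn|y-y'|/k^2$. Squared Hellinger distance is bounded by the chi-square divergence, so
\begin{equation}
\int(\sqrt{\pi_{x,y'}}-\sqrt{\pi_{x,y}})^2\le Cn(y-y')^2/k.
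\label{eq:cell}
\end{equation}
Take $x=y=0$ and $y'=\delta$, and sum over the independent pieces. The squared Hellinger distance between the mixtures is at most $Cn\delta^2$. Choosing $\delta$ to be a small multiple of $n^{-1/2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:location}]
Multiply each observation $\theta+\epsilon_i$ by an independent random sign $W_i$. By symmetry, the result follows a regression on $W_i$ with slope $\theta$ and an independent error of density $f$. Condition \eqref{eq:design} holds with $\kappa=1/4$. By \eqref{eq:radius} with $\alpha=1/n$, any point of $\mathcal B$ has the stated accuracy.

For the lower bound, take $f(x)$ proportional to $q\{\min(1,2-|x|)\}$ and pass to a Poisson process as before. Its restrictions to $[-2,-1]$ and $[1,2]$ play the roles of the two groups. A shift by $\delta$ changes the law on each pair of mirrored cells from $\pi_{0,0}$ to $\pi_{\delta,-\delta}$. Applying \eqref{eq:cell} to each coordinate in turn again gives total squared Hellinger distance at most $Cn\delta^2$. The bound on $\omega_f$ is unchanged.
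\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10, 647--671.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. \emph{Conference on Learning Theory}.

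Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. \emph{Annals of Statistics} 23, 525--550.

Huber, P. J. and Ronchetti, E. M. (2009). \emph{Robust Statistics}, 2nd edition. Wiley.

Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. \emph{Statistical Science} 25, 51--71.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. \emph{Conference on Learning Theory}.

Kim, M. (2023). Appropriate use of parametric and nonparametric methods in estimating regression models with various shapes of errors. arXiv:2301.02329.

Kim, M. (2026). Semiparametric inference and sensitivity analysis for causal mediation in linear models with unspecified error distributions. arXiv:2604.08346.

Pearl, J. (2001). Direct and indirect effects. \emph{Uncertainty in Artificial Intelligence} 17, 411--420.

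Pensia, A., Jog, V. and Loh, P.-L. (2024). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Transactions on Information Theory} 70.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology} 3, 143--155.

Schick, A. (1987). A note on the construction of asymptotically linear estimators. \emph{Journal of Statistical Planning and Inference} 16, 89--105.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Annals of Statistics} 3, 267--284.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. \emph{Annals of Statistics} 40, 1816--1845.

\endgroup
\end{document}
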